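# On Reordering Columns into Greedy and Submodular Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a $(0,1)$-matrix is greedy or submodular in the sense of Faigle, Kern and Peis depends on the order of its columns. For a fixed order, both properties can be tested in polynomial time. We show that deciding whether a suitable order exists is NP-complete for both, although it is polynomial for 1-greediness. Greedy orders are also hard to approximate. For every $\varepsilon>0$, it is NP-hard to distinguish $m\times n$ matrices that have a greedy order from those on which every order loses a factor $2^{\log^{1-\varepsilon}(m+n)}$, for some capacities and some costs that are non-increasing along that order. We also construct 1-greedy matrices for which this loss is $\Omega(n^{1/4})$ under every order.

**Keywords:** Greedy algorithm, submodularity, column orders, hardness of approximation

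## 1 Introduction

Consider the packing problem

$$\max\{c^Tx \mid Ax\le b,\ x\ge 0\}, \tag{1}$$

where $A\in\{0,1\}^{m\times n}$ has no zero column, $b\ge0$ and $c_1\ge\dots\ge c_n\ge0$. The *greedy algorithm* makes $x_1$ as large as possible, then $x_2$, and so on. The matrix is *greedy* if the result is optimal for all such $b$ and $c$. It is *1-greedy* if the result is optimal for all $b$ when $c=\mathbf 1$.

Building on work of Hoffman [7], Faigle, Kern and Peis [5] characterize both properties by conditions on triples of columns. They also introduce *submodular* matrices, on which the algorithm is optimal for all non-increasing supermodular costs $c\geq 0$. An attraction of these conditions is that they ask for no lattice, only for a suitable order of the columns. We study whether such an order can be found.

To measure how good an order is, let $\rho(A)$ be the least number such that the optimum of (1) is at most $\rho(A)$ times the greedy value, for all $b$ and $c$ as above. Thus $A$ is greedy iff $\rho(A)=1$. Let $\rho^*(A)$ be the minimum of $\rho$ over all column permutations of $A$.

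Every order satisfies $\rho(A)\le n$. Indeed, for $c=\mathbf 1$ every column contains a row that the algorithm makes tight, so no feasible $x_j$ exceeds the greedy value. The same holds for each initial segment of $A$, and a general $c$ is a conic combination of the indicator vectors of these segments.

### 1.1 Contribution and related results

We prove the following for binary matrices.

- It is NP-complete to decide whether a matrix has a greedy order, even if it is given in a 1-greedy order. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\rho^*(A)=1$ from $\rho^*(A)\ge 2^{\log^{1-\varepsilon}(m+n)}$ (Theorem 2).
- There are 1-greedy matrices with $\rho^*(A)=\Omega(n^{1/4})$ (Corollary 1).
- It is NP-complete to decide whether a matrix has a submodular order, even if it is given in a greedy order (Theorem 4).

Hence, unless $\mathrm{NP}=\mathrm{coNP}$, neither the characterization of greedy matrices in [5] nor the definition of submodular matrices can be turned into an order-free characterization by efficiently checkable obstructions. In contrast, 1-greedy orders of binary matrices and ordered compatible orders of ternary matrices are easy to find when they exist (Section 2).

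The classical ordering problems for greedy algorithms are polynomial. Hoffman, Kolen and Sakarovitch [8] show that the two non-greedy $2\times3$ submatrices can be avoided altogether exactly when the matrix is totally balanced, and they find the order efficiently. Alon, Cosares, Hochbaum and Shamir [1] construct Monge sequences for transportation problems, and Dietrich [2] relates this to antimatroids. Matuschke and Peis [10] determine the planar graphs whose $(s,t)$-paths can be ordered into a consecutive submodular lattice.

The closest hardness results we know are due to Klinz, Rudolf and Woeginger [9]. They give fixed sets of submatrices for which avoidance by permutation is NP-complete. Those results do not apply here, since a non-greedy submatrix may be harmless or harmful depending on the other columns. Our gap reduction passes through monotone circuits and AND/OR precedence constraints. The link between these and probabilistically checkable proofs is known from Goldwasser and Motwani [6] and Dinur and Safra [4]. Our task is to realize such constraints in a matrix that becomes exactly greedy when they can be met, and is far from greedy otherwise.

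### 1.2 Example: two pairs of parallel edges

Connect the parallel edges $1,2$ in series with the parallel edges $3,4$, and take the four paths as columns. The order
$$\{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\}$$
is submodular. It is not greedy, as $b=\mathbf 1$ and $c=(1,1,1,0)$ show. Exchanging the last two columns makes it greedy but no longer submodular. So both properties imply 1-greediness, but neither implies the other, and they need separate reductions.

## 2 Orders that are easy to find

We identify a column with the set of rows in which it has a one. Sums and inequalities refer to incidence vectors. The *trace* of a column $L$ on a column $K$ is $K\cap L$.

**Definition 1 (Fork).** A triple $(K;L,M)$ of columns is a *fork* if $K$ precedes $L$ and $M$, and the traces of $L$ and $M$ on $K$ are incomparable under inclusion. The fork is *critical* if no column preceding $K$ is contained in $K\cup L\cup M$. A column $J$ *repairs* it if
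$$K+J\le\max\{K,\,L+M\}.$$
It repairs it *in time* if, in addition, $J$ does not come after both $L$ and $M$.

Forks are the column triples of the non-greedy $2\times 3$ submatrices of [5]. Every column $J\subseteq(L\cup M)\setminus K$ repairs $(K;L,M)$. Conversely, a repairing column lies in $L\cup M$ and differs from $K$, so it follows $K$ if the fork is critical. Theorems 1 and 3 of [5] therefore read as follows.

**Theorem 1 ([5]).** *A binary matrix is 1-greedy iff every critical fork is repaired. It is greedy iff every critical fork is repaired in time.*

**Definition 2 (Submodular matrix [5]).** A pair $L,M$ of columns is *submodular* if $J+J'\le L+M$ for some column $J$ preceding both and some column $J'$ following both. The matrix is *submodular* if $L,M$ is a submodular pair for every critical fork $(K;L,M)$.

All these conditions can be checked in polynomial time, so our ordering problems belong to NP. For 1-greediness, the elimination argument known from Monge sequences [1, 2] applies.

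**Proposition 1.** *In polynomial time one can find a 1-greedy order of a binary matrix or decide that there is none.*

*Proof.* Let $\mathcal S$ be a set of columns. Call $K\notin\mathcal S$ *admissible* for $\mathcal S$ if the following holds for all $L,M\notin\mathcal S$ with incomparable traces on $K$: some member of $\mathcal S$ lies in $K\cup L\cup M$, or some column $J$ satisfies $K+J\le\max\{K,L+M\}$. By Theorem 1, an order is 1-greedy iff each column is admissible for the set of its predecessors.

Start with $\mathcal S=\emptyset$ and append admissible columns as long as possible. A column stays admissible when other columns are added to $\mathcal S$. So if a 1-greedy order exists, its first column outside $\mathcal S$ is always admissible, and the procedure does not get stuck. ∎

The ternary condition of [5] is easier still. Two $\{-1,0,1\}$-vectors are *compatible* if they have opposite signs in no row. Write $v\preceq w$ if $v^+\le w^+$ and $v^-\le w^-$. A matrix is *compatible* if for all incompatible columns $A_j,A_k$ with $j<k$ there are two compatible columns whose sum is $\preceq A_j+A_k$. It is *ordered compatible* if these can be chosen so that one of them precedes $A_k$. The ordering of paths by length, mentioned in [5], works in general.

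**Proposition 2.** *A compatible matrix becomes ordered compatible when its columns are sorted by non-decreasing support size.*

*Proof.* If $v,w$ are the two compatible columns, then
$$\|v\|_1+\|w\|_1=\|v+w\|_1\le\|A_j+A_k\|_1\le 2\|A_k\|_1-2.$$
So one of them has smaller support than $A_k$. ∎

## 3 Bad orders and guards

Our first tool certifies that an order is bad.

**Lemma 1.** *Let the column $K$ precede $L_1,\dots,L_t$, let $W=K\cup L_1\cup\dots\cup L_t$, and let $S\subseteq K$. Suppose that*

1. *no column preceding $K$ lies in $W$;*
2. *no row of $S$ belongs to two of the $L_i$;*
3. *every column that lies in $W$ and does not come after all the $L_i$ meets $S$.*

*Then $\rho(A)\ge t$.*

*Proof.* Let $b$ be $1$ on $S$, $t$ on $W\setminus S$, and $0$ elsewhere. Let $c$ be $1$ up to the last $L_i$ and $0$ afterwards. The greedy algorithm gives $K$ the value $1$. This makes all rows of $S$ tight, so the greedy value is $1$. Giving each $L_i$ the value $1$ is feasible and yields $t$. ∎

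Our second tool lets small configurations share columns without disturbing each other. We start with a family of *base columns*, covered by subfamilies called *gadgets*. The *span* of a gadget is the union of its columns. Two rows *conflict* if no span contains both.

For each conflicting pair $e,f$, introduce four new rows $e',e'',f',f''$, private to this pair. Add $e',e''$ to every base column containing $e$, and add $f',f''$ to every base column containing $f$. Then add three columns:

$$\text{the \emph{front guards} }\{e',f'\},\ \{e'',f''\}\qquad\text{and the \emph{rear guard} }\{e'',f'',e\}.$$

We call the result the *guarded matrix*. On the base columns the new rows are copies of old ones. They therefore change no inclusion or inequality among base columns or their traces, and we omit them from the notation. No span contains a conflicting pair, so

$$\text{the union of the columns of a gadget contains no guard.} \tag{2}$$

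An order is *standard* if it begins with the front guards and ends with the rear guards. A set of base columns is *consistent* if its union contains no conflicting pair.

**Lemma 2.** *In a standard order, every critical fork $(K;L,M)$ either consists of three consistent base columns, or is repaired in time and has $L,M$ as a submodular pair.*

*Proof.* Suppose that $K$ is not a front guard. Since the fork is critical, $K\cup L\cup M$ contains no front guard. Hence none of the three columns is a rear guard, and they are consistent.

Now let $K$ be a front guard of the pair $e,f$. Every other guard contains $K$ or is disjoint from it. So $L$ and $M$ are base columns, one containing $e$ and the other containing $f$. All three guards of the pair then lie in $L\cup M$. The other front guard is disjoint from $K$ and repairs the fork in time. The disjoint columns $\{e',f'\}$ and $\{e'',f'',e\}$ show that $L,M$ is submodular. ∎

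## 4 Greedy orders

**Theorem 2.** *For every fixed $0<\varepsilon<1$ it is NP-hard to distinguish, for a 1-greedy matrix $A\in\{0,1\}^{m\times n}$, between*
$$\rho^*(A)=1\qquad\text{and}\qquad\rho^*(A)\ge2^{\log^{1-\varepsilon}(m+n)}.$$
*In particular, deciding whether a 1-greedy matrix has a greedy order is NP-complete.*

Let $\Phi$ be a circuit of AND gates and binary OR gates, without constants. Its inputs are the pairs $(v,i)$, where $v$ is a *variable* and $i\in\{1,\dots,k\}$ is a *label*. The *width* $w(\Phi)$ is the least $t$ such that $\Phi$ accepts some set of inputs having at most $t$ labels for each variable. Clearly $1\le w(\Phi)\le k$. Let $|\Phi|$ be the number of *nodes*, that is, inputs and gates.

**Proposition 3.** *From $\Phi$ one can construct in polynomial time a 1-greedy matrix $A$ with $O(k^2|\Phi|^2)$ rows and columns such that*

- (a) *if $w(\Phi)=1$, then $\rho^*(A)=1$;*
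- (b) *$\rho^*(A)\ge w(\Phi)/2$.*

The idea is to let the order evaluate the circuit. An input counts as true if one of its columns is placed early, and the columns of a gate must wait for those of its arguments. Many labels of one variable can be placed safely only with the aid of certain helper columns. These in turn must wait for the output.

### 4.1 The construction

We first normalize $\Phi$. Replace each label by two labels, and each old input by the OR of the two new inputs. Then build every gate in two copies, numbered $0$ and $1$. An old OR gate takes its first argument from copy $0$ and its second from copy $1$. An old AND gate becomes the disjunction of the conjunction of its arguments in copy $0$ and their conjunction in copy $1$.

This preserves the width and changes $k$ and $|\Phi|$ by constant factors. We keep the names $\Phi$ and $k$. Every gate $g$ now has two *disjoint* non-empty sets $I_g^0,I_g^1$ of earlier nodes, and $g$ is true iff all nodes in one of the two sets are true. There are two distinct output gates $o^0,o^1$, which compute the same function.

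Every base column defined below, except for the helpers $H_i$, also contains a new row called its *tag*. We do not display a column's own tag.

**Nodes.** For each node $g$ take new rows $a_g^0,a_g^1$ and $f_{g,t},u_{g,t}$ for $1\le t\le k$. Put
$$C_g=\{a_g^0,a_g^1,f_{g,1},\dots,f_{g,k}\},\qquad U_g=C_g\cup\{u_{g,1},\dots,u_{g,k}\}.$$
Define the columns
$$Z_{g,t}=C_g\cup\{u_{g,t}\}\qquad(1\le t\le k).$$
If $g$ is a gate, define also
$$T_g^\sigma=\{a_g^\sigma\}\cup\bigcup_{h\in I_g^\sigma}U_h\qquad(\sigma=0,1).$$
We say that $T_g^\sigma$ *reads* the nodes in $I_g^\sigma$.

**Variables.** For each variable $v$ and each $\sigma\in\{0,1\}$ take new rows $p_{s,i},\alpha_i,\beta_i$ for $1\le s,i\le k$. Suppressing the indices $v$ and $\sigma$, define

$$\begin{aligned}
P_s&=\{p_{s,1},\dots,p_{s,k}\},\\
Q_i&=\{a^\sigma_{(v,i)}\}\cup\{p_{1,i},\dots,p_{k,i}\}\cup\{\alpha_i,\beta_1,\dots,\beta_{i-1}\}\cup U_{o^\sigma},\\
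H_i&=\{\alpha_i,\beta_1,\dots,\beta_i\}\cup U_{o^\sigma}.
\end{aligned}$$

The *helpers* $H_i$ read $o^\sigma$. The $Q_i$ are not regarded as reading any node. For the input $g=(v,i)$, we let $T_g^\sigma$ be another name for the column $Q_i$ of $(v,\sigma)$.

**Remaining columns.** For each node $g$ and $1\le s\le k$ define
$$R_{g,s}=\big((T_g^0\cup T_g^1)\setminus\{a_g^0,a_g^1\}\big)\cup\{\text{the tags of }Z_{g,1},\dots,Z_{g,k}\}\cup\{f_{g,s}\}.$$
In particular, $R_{g,s}$ contains the tags of $T_g^0$ and $T_g^1$. For all $g,s,t,\sigma$ we have

$$T_g^0\cap T_g^1=\emptyset,\qquad T_g^\sigma\cap Z_{g,t}=\{a_g^\sigma\},\qquad T_g^\sigma\cap R_{g,s}=T_g^\sigma\setminus\{a_g^\sigma\}. \tag{3}$$

Hence $Z_{g,t}\cup R_{g,s}$ contains both $T_g^0$ and $T_g^1$.

There are three kinds of gadgets.

- The *node gadget* of $g$ consists of $T_g^0$, $T_g^1$, all $Z_{g,t}$ and all $R_{g,s}$.
- Whenever a column $K$ reads $g$, there is a *wire gadget* $\{K,Z_{g,1},\dots,Z_{g,k}\}$.
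- The *choice gadget* of $(v,\sigma)$ consists of its columns $P_s$, $Q_i$ and $H_i$.

Let $A$ be the guarded matrix. Before the guards are added there are $O(k|\Phi|)$ rows and columns, so $A$ has the claimed size.

Only the $R_{g,s}$ contain tags of other columns, and they belong only to their node gadget. Thus a tag lies in the span of a gadget only if its owner belongs to that gadget. Note also that the span of a node gadget never contains both rows $\alpha_l,\beta_l$ of a helper $H_l$.

**Lemma 3.** *If two base columns $K,L$ are consistent and $K$ is not a helper, then they belong to a common gadget.*

*Proof.* If $L$ has a tag, some span contains both tags, and we are done. So let $L=H_l$ belong to the choice gadget of $(v,\sigma)$. Each of $\alpha_l,\beta_l$ lies in the span of a gadget containing $K$. The only gadgets whose spans can contain these rows are this choice gadget, the wire gadgets of its helpers, and node gadgets.

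If $K$ is in the choice gadget or in one of these wire gadgets, then it shares a gadget with $L$. Otherwise both rows come from node gadgets containing $K$. But $K$ lies in at most one node gadget, and its span does not contain both rows. ∎

### 4.2 Good orders

Consider the following conditions on the order of the base columns. The last two refer to each choice gadget separately.

- (O1) The columns $P_s$ come first and the columns $R_{g,s}$ come last.
- (O2) Each $Z_{g,t}$ follows at least one of $T_g^0,T_g^1$.
- (O3) Each column that reads $g$ follows all $Z_{g,t}$.
- (O4) Each $H_l$ follows $Q_l$, or follows all $Q_j$ and $H_j$ with $j>l$.
- (O5) For $l<j$, the column $H_l$ precedes at least one of $Q_l,Q_j$.

**Lemma 4.** *A standard order satisfying (O1)–(O4) is 1-greedy. If it also satisfies (O5), it is greedy.*

*Proof.* By Theorem 1 and Lemma 2, it suffices to examine a critical fork $(K;L,M)$ of consistent base columns. We distinguish cases by $K$, using Lemma 3 to list the candidates for $L$ and $M$.

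*Case $K=R_{g,s}$.* By (O1), both $L$ and $M$ have the form $R_{g,s'}$. Their traces on $K$ are equal, so this case does not occur.

*Case $K=Z_{g,t}$.* If $L$ or $M$ is some $R_{g,s}$, then the fork is not critical, by (3) and (O2). The other candidates are at most one $T_g^\sigma$, the columns $Z_{g,t'}$, and the readers of $g$. Their traces are
$$\{a_g^\sigma\}\subseteq C_g\subseteq C_g\cup\{u_{g,t}\}.$$
These form a chain, so this case does not occur.

*Case $K=P_s$.* The only candidates meeting $K$ are the $Q_i$ of its choice gadget. Thus $\{L,M\}=\{Q_l,Q_j\}$ with $l<j$. Since $H_l\subseteq(Q_l\cup Q_j)\setminus P_s$, the helper $H_l$ repairs the fork. Under (O5) it does so in time.

*Case $K=T_g^\sigma$.* Suppose first that $L$ and $M$ both lie in the node gadget of $g$. By (3), they are some $Z_{g,t}$ and some $R_{g,s}$. Then $T_g^{1-\sigma}$ repairs the fork, and it does so in time by (O1).

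If $g$ is a gate, there are no further candidates, by (O3). If $g$ is an input, then $K=Q_i$ also lies in a choice gadget. No other member of the node gadget shares a gadget with another member of this choice gadget. By Lemma 3, the only remaining possibility is that $L$ and $M$ both lie in the choice gadget. They are not among the $P_s$, by (O1). Their traces therefore have the form
$$U_{o^\sigma}\cup\{\beta_1,\dots,\beta_r\}\quad(0\le r<i)\qquad\text{or}\qquad U_{o^\sigma}\cup\{\alpha_i,\beta_1,\dots,\beta_{i-1}\}.$$
These form a chain, a contradiction.

*Case $K=H_l$,* in the choice gadget of $(v,\sigma)$. By (O1) and (O3), each of $L,M$ is a helper or a column $Q_j$ of this gadget. The possible traces are:

- $\emptyset$ or $U_{o^\sigma}$, for helpers of other choice gadgets;
- $U_{o^\sigma}\cup\{\beta_1,\dots,\beta_r\}$ with $0\le r<l$, for $Q_j$ and $H_j$ with $j<l$;
- $K\setminus\{\beta_l\}$, for $Q_l$;
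- $K\setminus\{\alpha_l\}$, for $Q_j$ and $H_j$ with $j>l$.

Only the last two are incomparable, and by (O4) they do not both occur after $K$. So this case does not occur. ∎

A 1-greedy order now exists for every circuit. Place all $P_s$ and then all $Q_i$. Go through the nodes in topological order, placing for each $g$ the columns $T_g^\sigma$ not yet placed and then all $Z_{g,t}$. Finish with the helpers and then the $R_{g,s}$. This satisfies (O1)–(O4), and the construction outputs $A$ in the corresponding standard order.

*Proof of Proposition 3(a).* By monotonicity, $\Phi$ accepts a set of inputs with exactly one label $i(v)$ for each variable $v$. Take the standard order with the base columns arranged as follows.

1. Place all $P_s$. Then place $Q_{i(v)}$ from both choice gadgets of each $v$.
2. Go through the true nodes $g$ in topological order. If $g$ is a gate, place a column $T_g^\sigma$ for which all nodes of $I_g^\sigma$ are true. Then place all $Z_{g,t}$. This step includes both outputs.
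3. For each choice gadget, with $i=i(v)$, place
$$H_i,\ \ Q_{i+1},H_{i+1},\ \dots,\ Q_k,H_k,\ \ H_{i-1},Q_{i-1},\ \dots,\ H_1,Q_1.$$
4. Go through all nodes $g$ in topological order, placing the remaining $T_g^\sigma$ and then the remaining $Z_{g,t}$.
5. Place all $R_{g,s}$.

Conditions (O1)–(O3) hold by construction. For $l\ge i$, the helper $H_l$ follows $Q_l$ and precedes every $Q_j$ with $j>l$. For $l<i$, it follows all $Q_j,H_j$ with $j>l$ and precedes $Q_l$. So (O4) and (O5) hold too, and the order is greedy by Lemma 4. ∎

### 4.3 Arbitrary orders

*Proof of Proposition 3(b).* Fix any order of $A$, standard or not, and let $\rho$ be its ratio. We must show $w(\Phi)\le2\rho$. As $w(\Phi)\le k$, we may assume $\rho<k$. Call a column *early* if it precedes all helpers.

We apply Lemma 1 several times, always to columns of a single gadget. By (2), the set $W$ then contains no guard. A tagged column can lie in $W$ only if its tag does, and a helper $H_l$ only if $\alpha_l$ and $\beta_l$ do.

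*Claim 1. A column $K$ that reads $g$ follows some $Z_{g,t}$.*

Otherwise apply Lemma 1 with $L_t=Z_{g,t}$ and $S=\{u_{g,1},\dots,u_{g,k}\}$. The only columns in $W$ are $K$ and the $L_t$. We obtain $\rho\ge k$, a contradiction.

*Claim 2. The first column of the node gadget of $g$ is $T_g^0$ or $T_g^1$.*

The span of this gadget contains no column from outside it. If the first column is $Z_{g,t}$, take $L_s=R_{g,s}$ and $S=C_g$. Then $L_s\cap S=\{f_{g,s}\}$. If the first column is $R_{g,s}$, take $L_t=Z_{g,t}$ and $S=R_{g,s}\setminus\{f_{g,s}\}$. Then $L_t\cap S$ consists of the tag of $L_t$. In both cases every column of the gadget meets $S$, and Lemma 1 gives the contradiction $\rho\ge k$.

*Claim 3. In each choice gadget, at most $\rho$ of the columns $Q_i$ are early.*

Let $Q_i$ be the first of the $k$ columns $Q_1,\dots,Q_k$ in the order. Suppose that it precedes all $P_s$. The union $Q_i\cup P_1\cup\dots\cup P_k$ contains no further column, so Lemma 1 with $L_s=P_s$ and $S=\{p_{1,i},\dots,p_{k,i}\}$ gives $\rho\ge k$.

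Hence some $P_s$ precedes all $Q_j$. Let $L_1,\dots,L_t$ be the early $Q_j$, where we may assume $t\geq1$, and put $K=S=P_s$. The only other columns in $W$ are helpers, and they come after all of $L_1,\dots,L_t$. Lemma 1 gives $t\le\rho$, proving the claim.

Let $X$ be the set of inputs $g$ for which $T_g^0$ or $T_g^1$ is early. By Claim 3, $X$ has at most $2\rho$ labels for each variable.

We show by induction that every node $g$ with an early column $Z_{g,t}$ is true under $X$. By Claim 2, some $T_g^\sigma$ is early. If $g$ is an input, then $g\in X$. If $g$ is a gate, then by Claim 1 every $h\in I_g^\sigma$ has an early column $Z_{h,t'}$. So all these $h$ are true, and $g$ is true.

The first helper reads an output gate. By Claim 1, this gate has an early $Z$-column. Thus $\Phi$ accepts $X$, and $w(\Phi)\le2\rho$. ∎

### 4.4 The gap

We use the following form of the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra.

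**Theorem 3 ([3]).** *For every $0<\gamma<1$ there is a constant $D$ such that the following is NP-hard. Given $N$ quadratic equations, each in at most $D$ variables, over a field $F$ of size $2^{\Theta(\log^\gamma N)}$, distinguish the case that they have a common solution from the case that every assignment satisfies at most a fraction $2/|F|$ of them.*

*Proof of Theorem 2.* Take $\gamma=1-\varepsilon/2$ and such a system. We may assume that each equation involves a variable and is solvable on its own. Use the field elements as labels, and let
$$\Phi=\bigwedge_{\text{equations }E}\ \ \bigvee_{\text{solutions }y\text{ of }E}\ \ \bigwedge_{\text{variables }v\text{ of }E}(v,y_v).$$
Here $y$ assigns values only to the variables of $E$. So $\Phi$ has size polynomial in $N$, and the same holds for the matrix $A$ of Proposition 3.

If the system is solvable, then $w(\Phi)=1$ and $\rho^*(A)=1$. In the other case, take an accepted set of inputs with at most $w=w(\Phi)$ labels per variable. Give each variable one of its labels, independently and uniformly at random. Each equation then holds with probability at least $w^{-D}$. Hence $w^{-D}\le2/|F|$, and
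$$\rho^*(A)\ge\tfrac12\,(|F|/2)^{1/D}=2^{\Omega(\log^\gamma N)}.$$
For large $N$ this exceeds $2^{\log^{1-\varepsilon}(m+n)}$. ∎

### 4.5 Example: 1-greedy, but far from greedy in every order

Take a single variable, and let $\Phi$ be the conjunction of its $k$ labels. Then $w(\Phi)=k$ and $|\Phi|=k+1$. Proposition 3 gives a separation that needs no complexity assumption.

**Corollary 1.** *For every $k$ there is a 1-greedy binary matrix with $O(k^4)$ rows and columns and $\rho^*(A)\ge k/2$.*

## 5 Submodular orders

**Theorem 4.** *It is NP-complete to decide whether a binary matrix has a submodular order. This remains true if the matrix is given in a greedy order.*

*Proof.* We reduce from satisfiability of formulas in which each clause consists of four literals on distinct variables.

Form a graph as follows. For each variable $v$ take two literal vertices $v,\bar v$ and a vertex $Q_v$ adjacent to both. For each clause $l_1\vee l_2\vee l_3\vee l_4$ and each $\sigma\in\{0,1\}$ take three new vertices:

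- $D_1^\sigma$, adjacent to $l_1$ and $l_2$;
- $D_2^\sigma$, adjacent to $l_3$ and $l_4$;
- $G^\sigma$, adjacent to $D_1^\sigma$, $D_2^\sigma$ and every $Q_v$.

The graph is bipartite, with the literals and the $G$-vertices on one side. Each vertex gives a base column of the same name, consisting of its incident edges and a new tag. For each variable $v$ add a base column $R_v$, consisting of $(v\cup\bar v)\setminus Q_v$ and a new tag.

The gadgets are the *squares* $\{v,\bar v,Q_v,R_v\}$ and the *paths*
$$(l_1,D_1^\sigma,l_2),\qquad(l_3,D_2^\sigma,l_4),\qquad(D_1^\sigma,G^\sigma,D_2^\sigma),\qquad(G^0,Q_v,G^1),$$
taken over all clauses, all $\sigma$ and all $v$. Let $A$ be the guarded matrix.

As before, a tag lies in the span of a gadget only if its owner belongs to that gadget. So two consistent base columns share a gadget. Together with (2), this also shows that no span contains a column from outside its gadget.

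*Consistent forks.* We claim that every fork $(K;L,M)$ of consistent base columns lies within one gadget. This is clear if it contains some $R_v$, whose only gadget is its square. Otherwise $L$ and $M$ are neighbours of $K$. They lie on the same side of the graph and share a gadget, so they are the ends of a path or form a pair $v,\bar v$. Every common neighbour of the ends of a path is the middle of a listed path with those ends. The only common neighbour of $v$ and $\bar v$ is $Q_v$. This proves the claim.

The ends of a path are disjoint columns, so a path forms a fork exactly when its middle comes first. In a square we have
$$v\cap\bar v=\emptyset,\qquad Q_v\cap R_v=\emptyset,\qquad v+\bar v\le Q_v+R_v, \tag{4}$$
and both literals meet both $Q_v$ and $R_v$. So the forks in a square are those among
$$(v;Q_v,R_v),\qquad(\bar v;Q_v,R_v),\qquad(Q_v;v,\bar v),\qquad(R_v;v,\bar v)$$
whose first entry precedes the other two.

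*A greedy order.* Take the standard order with the literals first, followed by the $D$-, $G$-, $Q$- and $R$-columns. The only consistent forks are $(v;Q_v,R_v)$ and $(\bar v;Q_v,R_v)$. By (4), the opposite literal repairs each in time. Lemma 2 and Theorem 1 show that this order is greedy. The reduction outputs $A$ in this order.

*From an assignment to a submodular order.* Given a satisfying assignment, take the standard order with the base columns arranged as follows:

1. the true literals;
2. the $D$-columns adjacent to a true literal;
3. the $G$-columns, then the $Q$-columns, then the $R$-columns;
4. the false literals;
5. the remaining $D$-columns.

No path has its middle first. The only consistent forks are $(l;Q_v,R_v)$, where $l$ is the true literal of $v$. Both $Q_v$ and $R_v$ lie between $v$ and $\bar v$, so they form a submodular pair by (4). By Lemma 2, the order is submodular.

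*From a submodular order to an assignment.* Take any submodular order of $A$. A fork within a gadget is critical if it starts with the first column of that gadget. The union of the two ends of a path contains no third column, and neither does $v\cup\bar v$. So none of these pairs is submodular. Consequently, the middle of each path follows one of its ends, and each square starts with a literal.

It follows that $Q_v,R_v$ is a submodular pair. The only other columns in $Q_v\cup R_v$ are $v$ and $\bar v$, so $Q_v$ lies between them.

Let $Q$ be the first of all the columns $Q_v$, and make every literal preceding $Q$ true. This is possible because one of $v,\bar v$ follows $Q_v$. Set the remaining variables arbitrarily. For each clause, the path $(G^0,Q,G^1)$ shows that some $G^\sigma$ precedes $Q$. It is preceded by $D_1^\sigma$ or $D_2^\sigma$, which in turn is preceded by a literal of the clause. Hence every clause is satisfied. ∎

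Two questions remain open. The largest value of $\rho^*$ on 1-greedy matrices with $n$ columns lies between $\Omega(n^{1/4})$ and $n$, and we do not know its order of growth. We also do not know whether the factor in Theorem 2 can be raised to a fixed power of $m+n$. By Proposition 3, such a gap for the width of monotone circuits would suffice.
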